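\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\Y}{\mathcal Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hn}[1]{\|#1\|_{(m)}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Joint Network and Graphon Inference via ADMM with a Single Large Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the alternating direction method of multipliers (ADMM) with which Navarro and Segarra estimate several binary graphs together with their common graphon. Their theorem states that limit points are stationary when four parameters are large and the graphon is bounded away from zero and one. We prove that three of the four parameters can be arbitrary. Once the penalty on the graphs exceeds an explicit threshold, the graphs change finitely many times and the whole sequence converges linearly, from any starting point. The threshold does not depend on the graphon prior, its discretization, or its penalty. It is optimal up to an absolute factor, and asymptotically exact as the data term grows. We also show that the bound on the edge probabilities cannot be dropped for the original iteration, and we remove it by attaching the likelihood to the binary copy of the graphs.
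\end{abstract}

\section{Introduction}
Graphs are the usual language for systems of interacting units, yet their edges are often hidden and must be estimated from measurements at the nodes~\cite{mateos}. When several related systems are measured, such as the brains of several subjects, a joint estimate lets each graph borrow information from the others. Most joint estimators compare graphs edge by edge and therefore need a common node set. Navarro and Segarra~\cite{ns} lifted this restriction by treating the graphs as samples from one unknown graphon, which they estimate as well.

Their estimator is computed by an ADMM that couples a rounding step for the graphs, a likelihood step for the edge probabilities, and a box-constrained fit of the graphon. According to their main theorem, if the graphon is bounded away from $0$ and $1$ and the parameters $\rho_1,\rho_2,\lambda_1,\lambda_2$ are large enough, then limit points exist and are stationary. The weights $\lambda_1,\lambda_2$ belong to the objective, so enlarging them changes the estimator. The theorem also leaves open whether the iterates converge, how fast they do so, and which hypotheses are needed.

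We address these questions with three results.
\begin{enumerate}
\item For the unmodified iteration and \emph{all} $\lambda_1,\lambda_2,\rho_2>0$, one explicit condition on $\rho_1$ gives a bound on the total number of edge flips and linear convergence of the whole sequence. Convergence persists for every real-valued convex graphon prior, smooth or not.
\item Nonconvergent examples show that this condition is optimal up to an absolute factor and that its coefficient on the data term is exact.
\item After a small change to the Lagrangian, linear convergence holds with edge probabilities ranging over all of $[0,1]$.
\end{enumerate}

Section~\ref{S:prelim} gives background and earlier work, and Section~\ref{S:problem} states the problem. The first two results appear in Section~\ref{S:main} and the third in Section~\ref{S:zero}. Section~\ref{S:conc} concludes, and the appendices contain all proofs.

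\section{Preliminaries}\label{S:prelim}
\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. We write $\Pi$ for the projection onto the box $\B=[0,1]^J$, and $\Pi_{\{0,1\}}(x)$ for the set of binary vectors nearest to $x$. The logit $\gamma(t)=\log(t/(1-t))$ acts entrywise. For a sequence $(x^j)$ we put
\[
\Delta x^j=x^j-x^{j-1},\qquad \hn{x}^2=\sum_{j=1}^m\|x^j\|^2 .
\]
The sequence converges \emph{linearly} to $x^*$ if $\|x^j-x^*\|\le Cr^j$ for some $C>0$ and $r\in(0,1)$.

\subsection{Graph Signals and Graphons}
A graphon is a symmetric measurable function $\mathcal W:[0,1]^2\to[0,1]$~\cite{lovasz}. It generates a graph by giving node $i$ a latent position $\zeta_i$ and joining $i$ to $i'$ with probability $\mathcal W(\zeta_i,\zeta_{i'})$. In~\cite{ns}, several such graphs are observed through stationary signals, whose covariance commutes with the adjacency matrix. The unknowns are stacked into three vectors. The edge indicators of all $n$ node pairs form $s$, their probabilities form $t$, and the $J$ values of the graphon on a grid form $w$.

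\subsection{Related Work}
\noindent{\bf Nonconvex ADMM.}
The standard analysis makes the penalty large enough for the augmented Lagrangian to decrease~\cite{lipong,wyz}, and~\cite{ns} follows this route. Themelis and Patrinos~\cite{tp} found tight penalty ranges for two blocks. Lin, Yang, Chen, and Ma~\cite{lin} recently treated two-block splittings with prox-regular constraint sets, including splittings in which the projection comes last. They obtain whole-sequence convergence and rates under subtransversality and a Kurdyka--{\L}ojasiewicz condition, for a sufficiently large penalty common to all constraints. Barber and Sidky~\cite{bs} assume restricted strong convexity and bound averaged iterates.

\head{ADMM with binary variables.}
Rounding inside ADMM is a common heuristic~\cite{tak}. The closest analysis is by Huang et al.~\cite{huang}. They observed that subdifferential stationarity holds at every point of a finite set, and they introduced the stronger $\rho$-stationarity that we use below. They proved it for limit points of a purely discrete problem, with the rounding step placed first. Later results use an adaptive exact penalty~\cite{zhou}, a penalty that tends to infinity~\cite{lucas}, or a regularity assumption on the tail of the run~\cite{fuji}. To our knowledge, no earlier theorem covers a binary block coupled to a convex block whose penalty is arbitrary.

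\head{Proof techniques.}
Lemma~1 is a version of the contraction inequality for convex ADMM with quadratic coupling~\cite{chen}. Applying such an inequality to a run and its own time shift appears in~\cite{heyuan}. Error bounds are a standard route to linear rates for convex ADMM~\cite{hsz}. Counting flips with an energy comes from threshold networks~\cite{goles}, and we join the two blocks by a small-gain argument~\cite{zames}. Our contribution is to combine these tools so that no descent is required of the graphon block.

\section{Problem Statement}\label{S:problem}
The penalized objective in~\cite{ns} has the form
\begin{equation}\label{e:F}
F(s,t,w)=f(s)+\Gamma(s,t)+g(w)+\frac{\lambda_1}{2}\|t-\Psi s\|^2+\frac{\lambda_2}{2}\|t-\Sigma w\|^2,
\end{equation}
where $\Gamma(s,t)=-\sum_i[s_i\log t_i+(1-s_i)\log(1-t_i)]$. There, $f(s)=\frac\alpha2\|Ms\|^2$ measures stationarity, $g(w)=\frac\beta2\|\Phi w\|^2$ measures roughness, $\Psi$ is a histogram smoother, and $\Sigma$ selects grid values. We allow arbitrary matrices $\Psi,\Sigma$ and make two assumptions.

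\smallskip
\noindent(AS1) The function $f$ is a convex quadratic, and $g:\mathbb R^J\to\mathbb R$ is convex.

\noindent(AS2) The probabilities are kept in $\T=[\epsilon,1-\epsilon]^n$, where $0<\epsilon<1/2$.
\smallskip

The signal smoothness, sparsity, and edge similarity penalties listed in~\cite{ns} all agree with convex quadratics on binary graphs, so (AS1) accommodates them. Assumption (AS2) is the form in which the bound on the graphon is used in~\cite[Remark~3]{ns}. We assume nothing about how the data were generated.

With copies $p$ of $s$ and $v$ of $w$, the augmented Lagrangian is
\[
\mathfrak L=F(s,t,w)+\rho_1\ip{u_1}{s-p}+\frac{\rho_1}{2}\|s-p\|^2+\rho_2\ip{u_2}{w-v}+\frac{\rho_2}{2}\|w-v\|^2
\]
for $(p,t,v)\in\{0,1\}^n\times\T\times\B$, and $+\infty$ otherwise. The iteration of~\cite{ns} is
\begin{subequations}\label{e:admm}
\begin{align}
s^{j+1}&=\argmin_s\ F(s,t^j,w^j)+\tfrac{\rho_1}{2}\|s-p^j+u_1^j\|^2,\label{e:s}\\
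p^{j+1}&\in\Pi_{\{0,1\}}(s^{j+1}+u_1^j),\label{e:p}\\
t^{j+1}&\in\argmin_{t\in\T}\ F(s^{j+1},t,w^j),\label{e:t}\\
w^{j+1}&=\argmin_w\ F(s^{j+1},t^{j+1},w)+\tfrac{\rho_2}{2}\|w-v^j+u_2^j\|^2,\\
v^{j+1}&=\Pi(w^{j+1}+u_2^j),\\
u_1^{j+1}&=u_1^j+s^{j+1}-p^{j+1},\qquad u_2^{j+1}=u_2^j+w^{j+1}-v^{j+1}.
\end{align}
\end{subequations}
Ties are broken arbitrarily. Step~\eqref{e:t} can be nonconvex, because $s^{j+1}$ may leave $[0,1]^n$. We therefore accept any $t^{j+1}\in\T$ that satisfies the first-order condition
\begin{equation}\label{e:vi}
\ip{\nabla_tF(s^{j+1},t^{j+1},w^j)}{t^{j+1}-\tau}\le0\qquad\text{for all }\tau\in\T .
\end{equation}
A \emph{run} starts from any point with $p^0\in\{0,1\}^n$, $t^0\in\T$, and $v^0=\Pi(v^0+u_2^0)$. This loses no generality, since the output of one iteration always meets these conditions.

\head{Problem 1.} {\it Under (AS1) and (AS2), determine which of $\rho_1,\rho_2,\lambda_1,\lambda_2$ must be large, and how large, for every run of~\eqref{e:admm} to converge. Decide whether (AS2) can be removed.}
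\medskip

For comparison, the descent estimate behind~\cite[Theorem~1]{ns} requires at least
\[
\rho_1^2\ge2\alpha^2\|M^\top M\|_F^2+2\lambda_1^2\|\Psi^\top\Psi\|_F^2,\quad
\rho_2^2\ge2\beta^2\|\Phi^\top\Phi\|_F^2+2\lambda_2^2\|\Sigma^\top\Sigma\|_F^2,\quad
\lambda_1+\lambda_2\ge\epsilon^{-4}.
\]
It also uses $\ip{u_1^{j+1}}{p^{j+1}-p}\ge0$ for all binary $p$, which fails already when $0.4$ is rounded to $0$. Our proofs do not rely on that estimate.

\section{Convergence with a Single Large Penalty}\label{S:main}
\subsection{A Sufficient Penalty}
Let $\psi$ be the largest of $1$ and the absolute row and column sums of $\Psi$. Then $\|\Psi\|\le\psi$, and $\psi=1$ for block averaging. Define
\begin{equation}\label{e:const}
Q=\nabla^2f+\lambda_1\Psi^\top\Psi,\qquad q=\|Q\|,\qquad \mu=1+\lambda_1,\qquad
\theta=\frac1{\epsilon(1-\epsilon)}+\lambda_1\psi,\qquad \kappa=\frac{\theta^2}{\mu}.
\end{equation}
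Note that $\mu\le\theta\le\kappa$. The start of a run enters our bound through
\[
h_0=F(p^0,\tfrac12\mathbf 1,0)-\min_{p\in\{0,1\}^n}F(p,\tfrac12\mathbf 1,0),\qquad
E_0=\mu\|\Delta t^1\|^2+\tfrac{\lambda_2}{2}\|\Sigma\Delta w^1\|^2+\tfrac{\rho_2}{2}\|w^1-v^0\|^2 .
\]

\head{Theorem 1.} {\it Assume (AS1) and (AS2). Let $\lambda_1,\lambda_2,\rho_2>0$ be arbitrary, and let
\begin{equation}\label{e:thr}
\rho_1>q+21\kappa .
\end{equation}
Then every run of~\eqref{e:admm} has the following properties.

(a) With $\sigma=(\rho_1-q-21\kappa)/6$, the total number of edge flips satisfies
\begin{equation}\label{e:flips}
\sum_{j\ge1}\|p^j-p^{j-1}\|_1\le\frac{2h_0}{\sigma}+\frac{\big(\sqrt2\,\rho_1\|s^1-p^0\|+\sqrt{\kappa E_0}\big)^2}{\sigma^2}.
\end{equation}

(b) The whole sequence $(s^j,p^j,t^j,w^j,v^j,u_1^j,u_2^j)$ converges. The convergence is linear if $g$ is piecewise linear-quadratic, and in particular for $g(w)=\frac\beta2\|\Phi w\|^2$.

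(c) The limit is a stationary point of $\mathfrak L$ with $s^*=p^*$ and $w^*=v^*$. The pair $(t^*,w^*)$ is a global minimizer of $F(p^*,\cdot,\cdot)$ on $\T\times\B$, and the graphs are $\rho_1$-stationary:
\begin{equation}\label{e:stat}
p^*\in\Pi_{\{0,1\}}\big(p^*-\rho_1^{-1}\nabla_sF(p^*,t^*,w^*)\big).
\end{equation}}

The proof is in Appendix~\ref{A:one}, and its idea is as follows. Each flip dissipates an amount of energy proportional to $\rho_1-q$. The probabilities push on every edge with a bounded force, and $\|\Delta p^j\|_1=\|\Delta p^j\|^2$ for binary vectors. Hence they return only a bounded amount of energy per flip, however slowly the graphon settles. A second contribution comes from the motion of the probabilities. Convexity bounds it by the number of flips, with a gain that is independent of $\rho_2$, $\lambda_2$, and $g$.

\head{Remark 1. (Scaling).}
Condition~\eqref{e:thr} does not involve $\rho_2$, $\lambda_2$, $g$, $\Sigma$, $J$, or the starting point. In~\cite{ns} the matrices $M$ and $\Psi$ have one diagonal block per graph, so $q$ and $\psi$ are maxima over the graphs and do not accumulate with their number. For the $f$ and $g$ of~\cite{ns}, start with $u_1^0,u_2^0,w^0,v^0$ equal to zero. Then $h_0\le(q+\theta)n/2$, $\rho_1\|s^1-p^0\|\le(q+\theta)\sqrt n$, and $E_0\le(\mu+\lambda_2/2)n$. If $\rho_1\ge2(q+21\kappa)$, the bound~\eqref{e:flips} allows only $O(1+\lambda_2/\rho_1)$ flips per node pair on average over the entire run.

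\subsection{A Necessary Penalty}
Neither term in~\eqref{e:thr} can be omitted.

\head{Theorem 2.} {\it Let $0<\epsilon<1/8$, $q\ge\lambda_1>0$, $\rho_2>0$, and $\psi=1$. Suppose that $0<\rho_1<\max\{q,\kappa/10\}$. Then there are an instance of~\eqref{e:F} with these constants and $g=0$, a weight $\lambda_2>0$, and a run with exactly solved subproblems that does not converge.}
\medskip

The proof is in Appendix~\ref{A:two}. For these constants, the least threshold $\rho^\star$ that is valid for all instances and all $\lambda_2$ therefore satisfies
\[
\max\{q,\kappa/10\}\le\rho^\star\le q+21\kappa .
\]
In particular, $\rho^\star/q\to1$ as the data term grows, and $\rho^\star$ has order $\epsilon^{-2}$ as $\epsilon\to0$ with $q$ and $\lambda_1$ fixed. Optimality here refers to the class (AS1). We do not claim that the examples arise from sample covariances.

\section{Graphons that Reach Zero or One}\label{S:zero}
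Many graphons are not bounded away from $0$ and $1$, including the graphon $(x^2+y^2)/2$ in the experiments of~\cite{ns}. By Theorem~2, no fixed $\rho_1$ works for~\eqref{e:admm} as $\epsilon\to0$. At $\epsilon=0$, step~\eqref{e:t} is even unbounded below whenever $s^{j+1}\notin[0,1]^n$.

The cause is that the likelihood is evaluated at the real vector $s$. We therefore replace $\Gamma(s,t)$ by $\Gamma(p,t)$ in $\mathfrak L$, which leaves the constrained problem unchanged. We allow $0\le\epsilon<1/2$, with $0\log0=0$, $\gamma(0)=-\infty$, and $\gamma(1)=+\infty$; the values $-\infty$ and $+\infty$ round to $0$ and $1$. The term $\Gamma$ disappears from~\eqref{e:s}, and steps~\eqref{e:p} and~\eqref{e:t} become
\begin{subequations}\label{e:mod}
\begin{align}
p^{j+1}&\in\Pi_{\{0,1\}}\big(s^{j+1}+u_1^j+\gamma(t^j)/\rho_1\big),\label{e:modp}\\
t^{j+1}&=\argmin_{t\in\T}\ \Gamma(p^{j+1},t)+\tfrac{\lambda_1}{2}\|t-\Psi s^{j+1}\|^2+\tfrac{\lambda_2}{2}\|t-\Sigma w^j\|^2.\label{e:modt}
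\end{align}
\end{subequations}
The other steps are unchanged. Each entry of~\eqref{e:modt} is a clipped root of a quadratic equation, so no inner iteration is needed.

\head{Theorem 3.} {\it Let $f$ and $g$ be convex quadratics, let $0\le\epsilon<1/2$, and let $\lambda_1,\lambda_2,\rho_2>0$ be arbitrary. Suppose that
\begin{equation}\label{e:thr3}
\rho_1>q+27\lambda_1\psi^2+5\psi\sqrt{\lambda_1\lambda_2}+6\log\min\{1/\epsilon,\Omega\},
\end{equation}
where $\Omega$ is the constant in~\eqref{e:Omega}, which depends on neither $\rho_1$ nor $\epsilon$. Then the modified iteration makes finitely many edge flips, and the whole sequence converges linearly. Its limit satisfies Theorem~1(c) for the modified Lagrangian.}
\medskip

The proof is in Appendix~\ref{A:three}. The dependence on $\epsilon$ thus drops from $\epsilon^{-2}$ to at most $\log(1/\epsilon)$, and $\epsilon=0$ is allowed. In that case the dimensions, the starting point, and $\rho_2$ enter through $\log\Omega$, so only logarithmically.

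\section{Conclusion and Future Work}\label{S:conc}
Of the four largeness conditions in~\cite[Theorem~1]{ns}, only the one on the graph penalty is needed, and we determined its size up to an absolute factor. Above it, the graphs stabilize after finitely many flips and all variables converge, linearly for the prior used in~\cite{ns}. The bound on the probabilities is necessary for the original splitting and unnecessary for~\eqref{e:mod}. We do not bound the time of the last flip, and we do not claim that the limiting graphs are globally optimal. Two further questions remain open: i)~the exact constant in front of $\kappa$, and ii)~convergence with the normalized projections and latent point updates that~\cite{ns} also proposes.

\appendices
\section{Proof of Theorem 1}\label{A:one}
Put $z^j=p^j+u_1^j$, $y^j=v^j+u_2^j$, $d^j=\Delta z^j$, and $\delta^j=\Delta p^j$. The dual update gives $z^{j+1}=s^{j+1}+u_1^j$, and hence
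\begin{equation}\label{e:sd}
s^{j+1}=p^j+d^{j+1}.
\end{equation}
Let $e(t)=\gamma(t)+\lambda_1\Psi^\top t-\nabla f(0)$, so that $\nabla_sF=Qs-e(t)$. On $\T$, the map $e$ is $\theta$-Lipschitz in both $\|\cdot\|$ and $\|\cdot\|_\infty$. With $e^j=e(t^j)$, step~\eqref{e:s} reads
\begin{equation}\label{e:rec}
\rho_1(z^{j+1}-p^j)+Q(p^j+d^{j+1})=e^j\qquad(j\ge0).
\end{equation}
Since $v^j=\Pi y^j$, the graphon steps read
\begin{equation}\label{e:block}
w^{j+1}=\omega(y^j,t^{j+1}),\qquad \Delta y^{j+1}=w^{j+1}-\Pi y^j,
\end{equation}
where
\[
\omega(y,t)=\argmin_w\ g(w)+\tfrac{\lambda_2}{2}\|t-\Sigma w\|^2+\tfrac{\rho_2}{2}\|w+y-2\Pi y\|^2 .
\]
The map $\omega$ is Lipschitz by strong convexity. We use four lemmas, which are proved in Appendix~\ref{A:lem}.

\head{Lemma 1 (Graphon block).} {\it Let two sequences $(t^j,w^j,y^j)$ satisfy~\eqref{e:block} at step $j$, and mark their differences by tildes. With $W^j=\frac{\lambda_2}{2}\|\Sigma\tilde w^j\|^2+\frac{\rho_2}{2}\|\tilde y^j\|^2$,
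\[
\lambda_2\ip{\tilde t^{j+1}-\Sigma\tilde w^j}{\tilde t^{j+1}}\ge W^{j+1}-W^j+\tfrac{\lambda_2}{2}\|\tilde t^{j+1}-\Sigma\tilde w^j\|^2+\tfrac{\rho_2}{2}\|\Delta\tilde y^{j+1}\|^2 .
\]}

\head{Lemma 2 (Probability block).} {\it Let $G(s,t)=\nabla_t\Gamma(s,t)+\lambda_1(t-\Psi s)$. For all $s,s'\in\mathbb R^n$, $t,t'\in\T$, and binary $p$,
\[
\ip{G(s,t)-G(s',t')}{t-t'}\ge\mu\|t-t'\|^2-\theta\big(\|s-p\|+\|s'-p\|\big)\|t-t'\| .
\]}

\head{Lemma 3 (Edge flips).} {\it Let binary vectors $p^j$ and real vectors $z^j,e^j$ satisfy~\eqref{e:rec}. Suppose that a vector $\bar e$ and constants $\phi_1,\phi_2,k_1,k_2,c\ge0$ satisfy, for all $j,m\ge1$,

(i) $\rho_1\ip{z^j-p^{j-1}}{\delta^j}\ge(\rho_1/2-\phi_1)\|\delta^j\|^2$,

(ii) $\|e^{j-1}-\bar e\|_\infty\le\phi_2$,

(iii) $\hn{\Delta e}\le k_1\hn d+k_2\hn\delta+c$.

\noindent Let $h(p)=\frac12p^\top Qp-\bar e^\top p$. If $\sigma=(\rho_1-q)/6-\phi_1-\phi_2-k_1-k_2$ is positive, then
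\[
\sum_{j\ge1}\|\delta^j\|_1\le\frac{2\big(h(p^0)-\min_{\{0,1\}^n}h\big)}{\sigma}+\frac{(\sqrt2\,\rho_1\|d^1\|+c)^2}{\sigma^2}.
\]}

\head{Lemma 4 (Fixed graphs).} {\it If $\rho_1>4\kappa$ and $p^j$ is eventually constant along a run, then parts (b) and (c) of Theorem~1 hold for that run.}
\medskip

We now verify the hypotheses of Lemma~3. Step~\eqref{e:p} gives $\|z^j-p^j\|\le\|z^j-p^{j-1}\|$, which is (i) with $\phi_1=0$. For $\bar e=e(\frac12\mathbf 1)$ we have $\|e^j-\bar e\|_\infty\le\theta/2$, so (ii) holds with $\phi_2=\kappa/2$. With this choice, $h$ equals $F(\cdot,\frac12\mathbf 1,0)$ up to a constant.

For (iii), fix $j\ge1$. Add~\eqref{e:vi} with $\tau=t^j$ to the same condition one step earlier with $\tau=t^{j+1}$:
\[
\ip{G(s^{j+1},t^{j+1})-G(s^j,t^j)}{\Delta t^{j+1}}+\lambda_2\ip{\Delta t^{j+1}-\Sigma\Delta w^j}{\Delta t^{j+1}}\le0 .
\]
To the first term apply Lemma~2 with $p=p^j$, noting that $s^{j+1}-p^j=d^{j+1}$ and $s^j-p^j=d^j-\delta^j$. To the second apply Lemma~1, comparing the run with itself delayed by one step. With $W^j=\frac{\lambda_2}{2}\|\Sigma\Delta w^j\|^2+\frac{\rho_2}{2}\|\Delta y^j\|^2$, we obtain
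\[
\mu\|\Delta t^{j+1}\|^2+W^{j+1}-W^j\le\theta\|\Delta t^{j+1}\|\big(\|d^{j+1}\|+\|d^j\|+\|\delta^j\|\big).
\]
Sum over $1\le j<m$. Since $E_0=\mu\|\Delta t^1\|^2+W^1$, the Cauchy--Schwarz inequality gives
\[
\mu\hn{\Delta t}^2\le E_0+\theta\hn{\Delta t}\big(2\hn d+\hn\delta\big).
\]
Solving this quadratic inequality yields
\[
\hn{\Delta e}\le\theta\hn{\Delta t}\le2\kappa\hn d+\kappa\hn\delta+\sqrt{\kappa E_0}.
\]
Thus (iii) holds with $k_1=2\kappa$, $k_2=\kappa$, and $c=\sqrt{\kappa E_0}$. We have $6(\phi_1+\phi_2+k_1+k_2)=21\kappa$, so Lemma~3 proves (a). The binary sequence $p^j$ is then eventually constant, and Lemma~4 proves (b) and (c).\done

\section{Proof of Theorem 2}\label{A:two}
Take $n=2$, $J=1$, $\Psi=I$, $\Sigma=(1,1)^\top$, $g=0$, and
\[
f(s)=\tfrac a4(s_1-s_2)^2+b(s_1-s_2),\qquad a=q-\lambda_1,\quad b\ge0 .
\]
Then $\|Q\|=q$ and $\psi=1$. The objective is invariant when $(x_1,x_2)\mapsto(1-x_2,1-x_1)$ is applied to $s$ and $t$, and $w\mapsto1-w$.

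Start with $w^0=v^0=\frac12$ and $u_2^0=0$, and let the two entries of each of $p^0,t^0,z^0$ sum to one. If we choose mirrored minimizers in~\eqref{e:p} and~\eqref{e:t}, these properties persist. It therefore suffices to follow first entries, which we denote by the same letters. Put
\[
\chi(t)=\gamma(t)+\lambda_1t,\qquad \varphi(t)=-\log(1-t)+\tfrac{\lambda_1}{2}t^2+\tfrac{\lambda_2}{2}(t-\tfrac12)^2 .
\]
The run satisfies~\eqref{e:sd} and
\begin{equation}\label{e:scalar}
\rho_1(z^{j+1}-p^j)+qs^{j+1}=\tfrac a2-b+\chi(t^j),\qquad
t^{j+1}\in\argmin_{\epsilon\le t\le1-\epsilon}\ \varphi(t)-s^{j+1}\chi(t).
\end{equation}
Let $t^*$ be the unique minimizer of $\varphi$ on $[\epsilon,1-\epsilon]$. If the run converges and $p^j\to0$, then $s^j\to0$ and $t^j\to t^*$.

\head{Case 1: $\rho_1<q$.}
Take $b=0$. As $\lambda_2\to\infty$, we have $t^*\to\frac12$ and $\frac a2+\chi(t^*)\to\frac q2$. Fix $\lambda_2$ such that $\frac a2+\chi(t^*)>\rho_1/2$. Suppose that the run converges. After swapping the two entries if necessary, $p^j=0$ for all large $j$. Then~\eqref{e:scalar} gives $\lim z^j>\frac12$, which contradicts~\eqref{e:p}.

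\head{Case 2: $q\le\rho_1<\kappa/10$.}
We can prescribe any $t^*\in(\epsilon,\frac18)$, with $\varphi'(t^*)=0$, by taking
\[
\lambda_2=\frac{(1-t^*)^{-1}+\lambda_1t^*}{1/2-t^*}\le\frac{64}{21}+\frac{\lambda_1}{3}.
\]
Then $\varphi''(t^*)\le\frac{64}{49}+\lambda_1+\lambda_2<\frac92\mu$. Since $\chi'(\epsilon)=\theta$, a choice of $t^*$ close to $\epsilon$ gives
\[
k:=\chi'(t^*)^2/\varphi''(t^*)>\kappa/5>\rho_1+q .
\]
Choose $b\ge0$ with $\frac a2-b+\chi(1-\epsilon)<\rho_1/2$. Start with $p^0=z^0=0$, and choose $t^0$ such that $\frac a2-b+\chi(t^0)\ne0$, so that $s^1\ne0$.

As long as $p^j=0$, equation~\eqref{e:scalar} gives $(\rho_1+q)z^{j+1}<qz^j+\rho_1/2$. By induction, $z^j<\frac12$ and $p^j=0$ for all $j$. Taking differences in~\eqref{e:scalar} now yields
\begin{equation}\label{e:second}
(\rho_1+q)s^{j+1}=qs^j+\chi(t^j)-\chi(t^{j-1})\qquad(j\ge1).
\end{equation}

Suppose that the run converges. Whenever $j\ge1$ and $t^j$ is interior, $s^j=\varphi'(t^j)/\chi'(t^j)$. Hence $\chi(t^j)-\chi(t^*)=ks^j+o(|s^j|)$. The vectors $\xi^j=(s^{j+1},s^j)$ thus satisfy $\xi^j=A\xi^{j-1}+o(\|\xi^{j-1}\|)$, where the eigenvalues of $A$ are the roots of
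\[
(\rho_1+q)x^2-(q+k)x+k .
\]
The roots have positive sum and product larger than one, and the polynomial equals $\rho_1>0$ at $x=1$. Whether they are real or complex, both therefore have modulus larger than one. So $A$ expands some norm by a factor larger than one, and $\xi^j\to0$ forces $\xi^j=0$ for all large $j$.

If $s^{j+1}=s^j=0$ with $j\ge2$, then $t^j=t^*$. By~\eqref{e:second} and the strict monotonicity of $\chi$, also $t^{j-1}=t^*$. This point is interior, so $s^{j-1}=0$. Backward induction gives $s^1=0$, a contradiction.\done

\section{Proof of Theorem 3}\label{A:three}
Equations~\eqref{e:sd}--\eqref{e:block} remain valid, now with $e(t)=\lambda_1\Psi^\top t-\nabla f(0)$. This map is $\lambda_1\psi$-Lipschitz in both norms.

\head{A priori bounds.}
Let $P=\nabla^2g+\lambda_2\Sigma^\top\Sigma$, $B_1=(\rho_1I+Q)^{-1}Q$, and $B_2=(\rho_2I+P)^{-1}P$. Then
\begin{align*}
z^{j+1}&=B_1z^j+(I-2B_1)p^j+(\rho_1I+Q)^{-1}e(t^j),\\
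y^{j+1}&=B_2y^j+(I-2B_2)v^j+(\rho_2I+P)^{-1}\big(\lambda_2\Sigma^\top t^{j+1}-\nabla g(0)\big).
\end{align*}
Here $\|I-2B_i\|\le1$ and $\|B_2\|=\|P\|/(\rho_2+\|P\|)$. Condition~\eqref{e:thr3} gives $\|B_1\|\le\frac12$ and $\rho_1\ge\lambda_1\psi$. Summing geometric series, we get $\|z^j\|\le Z$ and $\|y^j\|\le Y$, where
\[
Z=\|z^0\|+4\sqrt n+\frac{2\|\nabla f(0)\|}{\lambda_1},\qquad
Y=\|y^0\|+\Big(1+\frac{\|P\|}{\rho_2}\Big)\Big(\sqrt J+\frac{\lambda_2\|\Sigma\|\sqrt n+\|\nabla g(0)\|}{\rho_2}\Big).
\]
Thus $\|s^j\|\le3Z$ and $\|w^j\|\le3Y$ for $j\ge1$. For $j\ge2$, the entries of $\pi^j=\lambda_1(t^j-\Psi s^j)+\lambda_2(t^j-\Sigma w^{j-1})$ are therefore bounded in absolute value by
\begin{equation}\label{e:Omega}
\Omega=2+\lambda_1(1+3\psi Z)+\lambda_2(1+3\|\Sigma\|Y).
\end{equation}

Put $\phi_1=\log\min\{1/\epsilon,\Omega\}$. We claim that every summand of $\Gamma(p^j,t^j)$ is at most $\phi_1$ when $j\ge2$. By symmetry, assume $p_i^j=0$, so that the summand is $-\log(1-t_i^j)\le\log(1/\epsilon)$. If $t_i^j=\epsilon$, it is at most $\log2\le\log\Omega$. If $t_i^j>\epsilon$, optimality in~\eqref{e:modt} gives $(1-t_i^j)^{-1}\le-\pi_i^j\le\Omega$. This proves the claim. We discard two iterations and renumber, so that it holds for all $j\ge0$.

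\head{Finitely many flips.}
Step~\eqref{e:modp} chooses $p^j$ to minimize $\Gamma(p,t^{j-1})+\frac{\rho_1}{2}\|z^j-p\|^2$ over binary $p$. The summands of $\Gamma$ are nonnegative, so each flip away from $p^{j-1}$ lowers $\Gamma$ by at most $\phi_1$. This is hypothesis (i) of Lemma~3. Hypothesis (ii) holds with $\bar e=e(\frac12\mathbf 1)$ and $\phi_2=\lambda_1\psi^2/2$.

For (iii), fix $j\ge1$ and let $\eta=\Delta t^{j+1}-\Sigma\Delta w^j$. If $\delta_i^{j+1}=0$, then two consecutive steps~\eqref{e:modt} use the same $1$-strongly convex likelihood in entry $i$. Adding their optimality conditions gives
\[
\mu(\Delta t_i^{j+1})^2+\lambda_2\eta_i\Delta t_i^{j+1}\le\lambda_1(\Psi\Delta s^{j+1})_i\,\Delta t_i^{j+1}.
\]
If $\delta_i^{j+1}\ne0$, the left side is at most $\mu+\frac{\lambda_2}{2}+\frac{\lambda_2}{2}\eta_i^2$, because $|\Delta t_i^{j+1}|\le1$. Sum over $i$ and apply Lemma~1 as in Appendix~\ref{A:one}. The term $\frac{\lambda_2}{2}\|\eta\|^2$ cancels, which leaves
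\[
\mu\|\Delta t^{j+1}\|^2+W^{j+1}-W^j\le\lambda_1\psi\|\Delta s^{j+1}\|\|\Delta t^{j+1}\|+(\mu+\tfrac{\lambda_2}{2})\|\delta^{j+1}\|^2 .
\]
We have $\Delta s^{j+1}=d^{j+1}-d^j+\delta^j$ and $\lambda_1\le\mu$. Summing over $1\le j<m$ and solving the quadratic inequality gives
\[
\hn{\Delta t}\le\psi\big(2\hn d+\hn\delta\big)+\Big(1+\sqrt{\tfrac{\lambda_2}{2\mu}}\Big)\hn\delta+\sqrt{E_0/\mu}.
\]
Multiplying by $\lambda_1\psi$ proves (iii) with $k_1=2\lambda_1\psi^2$ and $k_2=2\lambda_1\psi^2+\psi\sqrt{\lambda_1\lambda_2/2}$. Condition~\eqref{e:thr3} makes $\sigma$ positive. By Lemma~3, $p^j$ equals some $p^*$ for all large $j$.

\head{Linear convergence.}
From then on, $G$ is replaced by $\nabla_t\Gamma(p^*,t)+\lambda_1(t-\Psi s)$. This map satisfies Lemma~2 with $\lambda_1\psi$ in place of $\theta$ on the set where $\Gamma(p^*,\cdot)$ is finite. That set contains the remaining iterates $t^j$. It also contains the first component of every minimizer of the proper lower semicontinuous function $F(p^*,\cdot,\cdot)$ on $\T\times\B$.

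The proof of Lemma~4 uses $\theta$ only through Lemma~2 and the Lipschitz constant of $e$. It therefore applies with $\kappa$ replaced by $\lambda_1^2\psi^2/\mu<\rho_1/4$. Finally, \eqref{e:stat} follows by passing to the limit in~\eqref{e:modp}.\done

\section{Proofs of the Lemmas}\label{A:lem}
\noindent{\bf Proof of Lemma 1.}
For each sequence write $v^j=\Pi y^j$ and $u^j=y^j-v^j$. Optimality in the definition of $\omega$ says that
\[
\lambda_2\Sigma^\top(t^{j+1}-\Sigma w^{j+1})-\rho_2(\Delta y^{j+1}+u^j)\in\partial g(w^{j+1}).
\]
Subtract the two inclusions and pair with $\tilde w^{j+1}=\Delta\tilde y^{j+1}+\tilde v^j$. The map $\partial g$ is monotone. Moreover $\ip{\tilde u^j}{\tilde v^j}\ge0$, since $u^j$ is normal to $\B$ at $v^j$. Hence
\[
\lambda_2\ip{\tilde t^{j+1}-\Sigma\tilde w^{j+1}}{\Sigma\tilde w^{j+1}}\ge\rho_2\ip{\Delta\tilde y^{j+1}}{\tilde y^{j+1}}
=\tfrac{\rho_2}{2}\big(\|\tilde y^{j+1}\|^2-\|\tilde y^j\|^2+\|\Delta\tilde y^{j+1}\|^2\big).
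\]
The claim follows from the identity
\[
\ip{a-b}{a}-\ip{a-c}{c}=\tfrac12\big(\|a-b\|^2+\|a-c\|^2+\|c\|^2-\|b\|^2\big)
\]
with $a=\tilde t^{j+1}$, $b=\Sigma\tilde w^j$, and $c=\Sigma\tilde w^{j+1}$.\done

\head{Proof of Lemma 2.}
For binary $p$, each summand of $\Gamma(p,\cdot)$ has second derivative $t_i^{-2}$ or $(1-t_i)^{-2}$, which is at least one. So $G(p,\cdot)$ is $\mu$-strongly monotone. Moreover,
\[
G(s,t)-G(p,t)=-\big(\operatorname{diag}\gamma'(t)+\lambda_1\Psi\big)(s-p)
\]
has norm at most $\theta\|s-p\|$. The same holds for $(s',t')$.\done

\head{Proof of Lemma 3.}
Write $\rho=\rho_1$ and $H=\rho I-Q$, which is positive definite because $\sigma>0$. Substitute~\eqref{e:rec} into (i), and use
\[
\ip{Qp^{j-1}-\bar e}{\delta^j}=h(p^j)-h(p^{j-1})-\tfrac12\ip{Q\delta^j}{\delta^j}.
\]
By (ii), $\ip{e^{j-1}-\bar e}{\delta^j}\le\phi_2\|\delta^j\|_1=\phi_2\|\delta^j\|^2$. We obtain
\begin{equation}\label{e:energy}
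\tfrac12\ip{H\delta^j}{\delta^j}+\ip{Qd^j}{\delta^j}\le h(p^{j-1})-h(p^j)+(\phi_1+\phi_2)\|\delta^j\|^2 .
\end{equation}
Taking differences in~\eqref{e:rec} gives $(\rho I+Q)d^{j+1}=Qd^j+H\delta^j+\Delta e^j$ for $j\ge1$. Split $d^j=a^j+r^j$, where $a^1=0$, $r^1=d^1$, and
\[
(\rho I+Q)a^{j+1}=Qa^j+H\delta^j,\qquad(\rho I+Q)r^{j+1}=Qr^j+\Delta e^j .
\]
We estimate both parts in an orthonormal eigenbasis of $Q$, one eigenvalue $\nu\in[0,q]$ at a time.

First, if $(\rho+\nu)x^{j+1}=\nu x^j+\xi^j$, then convexity of the square gives $(\rho+\nu)(x^{j+1})^2\le\nu(x^j)^2+(\xi^j)^2/\rho$. Summing over $1\le j<m$ yields $\hn x^2\le2(x^1)^2+\hn\xi^2/\rho^2$. Consequently,
\[
\hn a\le\hn\delta,\qquad \rho\hn r\le\sqrt2\,\rho\|d^1\|+\hn{\Delta e}.
\]
Insert (iii) and $\hn d\le\hn\delta+\hn r$. With $c'=\sqrt2\,\rho\|d^1\|+c$, and since $q\le\rho-k_1$,
\begin{equation}\label{e:gain}
q\hn r\le(\rho-k_1)\hn r\le(k_1+k_2)\hn\delta+c' .
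\end{equation}

Second, square the scalar recursion for $a^j$ and put $S=\sum_{j=1}^m(a^{j+1})^2$. Since $a^1=0$,
\[
\sum_{j=1}^m\Big[\frac{\rho-\nu}{2}(\delta^j)^2+\nu a^j\delta^j\Big]
=\sum_{j=1}^m\frac{(\rho+\nu)^2(a^{j+1})^2-\nu^2(a^j)^2}{2(\rho-\nu)}\ge\frac{\rho(\rho+2\nu)}{2(\rho-\nu)}\,S .
\]
The triangle inequality in the same recursion gives $(\rho-\nu)^2\sum_{j=1}^m(\delta^j)^2\le(\rho+2\nu)^2S$. Furthermore, $\frac{\rho(\rho-\nu)}{2(\rho+2\nu)}\ge\frac{\rho-q}{6}$. Summing over the eigenbasis, we conclude that
\begin{equation}\label{e:diss}
\sum_{j=1}^m\Big[\tfrac12\ip{H\delta^j}{\delta^j}+\ip{Qa^j}{\delta^j}\Big]\ge\frac{\rho-q}{6}\hn\delta^2 .
\end{equation}

Finally, sum~\eqref{e:energy} over $1\le j\le m$. Use~\eqref{e:diss} for the part $a^j$ and~\eqref{e:gain} for the part $r^j$. This gives
\[
\sigma\hn\delta^2\le h(p^0)-\min_{\{0,1\}^n}h+c'\hn\delta .
\]
Bound the last term by $\frac\sigma2\hn\delta^2+\frac{c'^2}{2\sigma}$ and let $m\to\infty$.\done

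\head{Proof of Lemma 4.}
We consider only indices $j$ beyond which $p^j=p^*$.

\emph{Reference points.} The convex function $F(p^*,\cdot,\cdot)$ has a minimizer on $\T\times\B$. Let $t^*$ be its first component, and put
\[
R(y)=\omega(y,t^*)-\Pi y,\qquad \Y=R^{-1}(0),\qquad z^*=p^*+\big(e(t^*)-Qp^*\big)/\rho_1 .
\]
A point $y^*$ lies in $\Y$ exactly when $w^*=\Pi y^*$ satisfies
\begin{equation}\label{e:kkt}
-\rho_2(y^*-w^*)\in\partial g(w^*)+\lambda_2\Sigma^\top(\Sigma w^*-t^*).
\end{equation}
This is the optimality condition for minimizing $F(p^*,t^*,\cdot)$ over $\B$, with normal vector $\rho_2(y^*-w^*)$. Hence the closed set $\Y$ is nonempty. For each $y^*\in\Y$, the pair $(t^*,w^*)$ minimizes $F(p^*,\cdot,\cdot)$, and the constant sequence $(t^*,w^*,y^*)$ satisfies~\eqref{e:block}. By strict convexity of $\|t^*-\cdot\|^2$, the vector $\Sigma w^*$ is the same for all $y^*\in\Y$.

\emph{Contraction.} Fix $y^*\in\Y$, and let tildes denote differences from $(z^*,t^*,w^*,y^*)$. By~\eqref{e:rec},
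\begin{equation}\label{e:ztail}
\rho_1\tilde z^{j+1}+Qd^{j+1}=e(t^j)-e(t^*).
\end{equation}
Pairing with $d^{j+1}=\tilde z^{j+1}-\tilde z^j$ gives
\[
\tfrac{\rho_1}{2}\big(\|\tilde z^{j+1}\|^2-\|\tilde z^j\|^2+\|d^{j+1}\|^2\big)\le\theta\|\tilde t^j\|\|d^{j+1}\| .
\]
Next add~\eqref{e:vi} with $\tau=t^*$ to the optimality condition of $t^*$ tested at $t^{j+1}$. Lemma~1 and Lemma~2, the latter with $s'=p=p^*$, give
\[
\mu\|\tilde t^{j+1}\|^2+W^{j+1}-W^j+\tfrac{\lambda_2}{2}\|\tilde t^{j+1}-\Sigma\tilde w^j\|^2+\tfrac{\rho_2}{2}\|\Delta y^{j+1}\|^2\le\theta\|\tilde t^{j+1}\|\|d^{j+1}\| .
\]
Add the two inequalities and use $\theta\|\tilde t\|\|d\|\le\frac\mu4\|\tilde t\|^2+\kappa\|d\|^2$ twice. The result is
\begin{equation}\label{e:fejer}
V^{j+1}(y^*)\le V^j(y^*)-D^j,
\end{equation}
where
\begin{align*}
V^j(y^*)&=\tfrac{\rho_1}{2}\|\tilde z^j\|^2+\tfrac\mu2\|\tilde t^j\|^2+\tfrac{\lambda_2}{2}\|\Sigma\tilde w^j\|^2+\tfrac{\rho_2}{2}\|y^j-y^*\|^2,\\
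D^j&=\big(\tfrac{\rho_1}{2}-2\kappa\big)\|d^{j+1}\|^2+\tfrac\mu4\big(\|\tilde t^j\|^2+\|\tilde t^{j+1}\|^2\big)+\tfrac{\lambda_2}{2}\|\tilde t^{j+1}-\Sigma\tilde w^j\|^2+\tfrac{\rho_2}{2}\|\Delta y^{j+1}\|^2 .
\end{align*}
All coefficients are positive, and only the last term of $V^j$ depends on $y^*$.

\emph{Convergence.} Below, $C$ denotes constants independent of $j$. By~\eqref{e:ztail} and the triangle inequality, the first three terms of $V^j$ are at most $CD^j$. By~\eqref{e:block} and the Lipschitz continuity of $\omega$,
\begin{equation}\label{e:res}
\|R(y^j)\|\le\|\Delta y^{j+1}\|+C\|\tilde t^{j+1}\|\le C\sqrt{D^j}.
\end{equation}
Inequality~\eqref{e:fejer} shows that $(y^j)$ is bounded and $D^j\to0$. So $(y^j)$ has a cluster point $y^*\in\Y$. For this point, $V^j(y^*)$ is nonincreasing and tends to zero along a subsequence. It therefore tends to zero, and $(z^j,t^j,y^j)\to(z^*,t^*,y^*)$. By~\eqref{e:sd} and~\eqref{e:block}, all other variables are Lipschitz functions of two consecutive such triples. They converge as well, with $s^*=p^*$ and $w^*=v^*$.

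\emph{Linear rate.} If $g$ is piecewise linear-quadratic, the graph of $\partial g$ is a finite union of polyhedra~\cite[Proposition~12.30]{rw}. The same is then true of the graph of $R$. For such a map, Robinson's theorem~\cite{robinson} gives $\operatorname{dist}(y,\Y)\le C\|R(y)\|$ whenever $\|R(y)\|$ is small enough. Together with~\eqref{e:res}, this shows that $\bar V^j=\min_{y\in\Y}V^j(y)$ satisfies $\bar V^j\le CD^j$ for large $j$. By~\eqref{e:fejer}, both $\bar V^j$ and $D^j\le\bar V^j$ decay geometrically. So do $\|\tilde z^j\|$, $\|\tilde t^j\|$, and $\|\Delta y^j\|$, which proves linear convergence.

\emph{Stationarity.} We check each block of the limiting subdifferential of $\mathfrak L$ at the limit. The $s$-block vanishes because $\rho_1u_1^*=e(t^*)-Qp^*$. The $t$-block contains zero by optimality of $t^*$, and the $w$-block does so by~\eqref{e:kkt}. The $v$-block contains zero because $u_2^*=y^*-\Pi y^*$ is normal to $\B$. The dual blocks vanish by feasibility, and the $p$-block is all of $\mathbb R^n$. Passing to the limit in~\eqref{e:p} gives $p^*\in\Pi_{\{0,1\}}(z^*)$, which is~\eqref{e:stat}.\done

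\end{document}
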